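\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{condition}{}
\renewcommand{\thecondition}{C\arabic{condition}}

\DeclareMathOperator{\var}{Var}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Doubly Robust Inference for Survival Curves\\
with Any Number of Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

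\begin{document}
\maketitle

\begin{abstract}
D\'iaz (2019) obtained doubly robust confidence intervals for a survival
probability on a fixed time grid, and left open both the regularity of the
estimator and the effect of refining the grid. We study grids with any
number $K$ of points, and continuous time. Assume that the hazards are
bounded and that one of the two nuisance curves, we do not know which, lies
in a model whose $\epsilon$-entropy on $k$ time points is
$O(k^\kappa\epsilon^{-p})$, with $p<2$ and $\kappa\le1$. We construct an
estimator of the whole survival curve whose drift is $o_P(n^{-1/2})$
whenever $p+\kappa<2$ or $K^{p+2\kappa-2}=o(n^{1-p/2})$. At every fixed
distribution in this range it is regular and efficient and yields
simultaneous confidence bands, with no model or rate for the other nuisance
curve. A matching lower bound shows that the range cannot be enlarged, even
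if both models are correct. When a separate regression is posited at each
time point, the critical nuisance rate is $n^{-1/4}$ on a fixed grid and
$n^{-1/3}$ in continuous time.
\end{abstract}

\section{Introduction}

Adjusting a survival curve for confounding and informative censoring
involves two nuisance curves: the conditional probability of surviving, and
the conditional probability of being treated and remaining under
observation. A doubly robust estimator is consistent if either is estimated
consistently. Its confidence intervals are more fragile. When one working
model is wrong, the estimation error in the other enters at first order
through a drift term, which for flexible models dominates the standard
error.

Extending the cross-sectional methods of \citet{vdl14} and
\citet{benkeser17}, \citet{diaz19} corrected this drift by targeted minimum
loss-based estimation. His main theorem gives asymptotic normality at one
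point of a fixed finite grid. It asks that both nuisance estimators approach
their limits faster than $n^{-1/4}$, that one limit be correct, and that
several auxiliary regressions be estimated at the same rate. Efficiency is
obtained when both limits are correct. Regularity, and grids that become
finer with the sample size, are listed there as open problems.

We strengthen this result in three ways. First, the grid may be arbitrarily
fine or absent, and the expansion of our estimator is uniform in time, so
that it gives confidence bands. Second, one correct model is enough for
regularity and efficiency. Third, we find the exact price of refining the
grid. Suppose that one nuisance curve belongs, at each time point, to a
class with entropy of order $\epsilon^{-p}$, $p<2$. The minimax risk over
the least favorable such class is of order
\[
n^{-1/2}+n^{-2/(2+p)}\min\{K,n^{1/(1+p)}\}^{p/(2+p)}.
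\]
The regression rate of such a class is $n^{-1/(2+p)}$. Thus a rate faster
than $n^{-1/4}$ suffices for fixed $K$, the rate $n^{-3/10}$ supports
$K=o(n^{1/4})$ time points and no more, and a rate faster than $n^{-1/3}$
suffices for every $K$. If the model ties the time points together, as
proportional hazards models do, the $n^{-1/4}$ threshold remains valid in
continuous time.

Rates of convergence of the nuisance estimators cannot by themselves
deliver doubly robust inference \citep{bkw23,jin24}. \citet{bonvini24} and
\citet{vdl24} obtain it under conditions linking the errors of the two
estimators. Closer to our assumptions, \citet{hw21}, \citet{gu26a} and
\citet{gu26b} balance over a function class. The last two papers obtain a
remainder of the order of the squared regression rate for general classes,
which our bound matches when $K=1$. These results concern problems without a
time axis. In continuous time, \citet{westling24} give efficient confidence
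bands, assuming that both nuisance estimators are consistent and that an
integrated product of their errors is $o_P(n^{-1/2})$. That integral is not
in general bounded by a product of estimation rates \citep[see][]{qiu25}.
\citet{ying23} allows one model to be wrong when the nuisance estimators are
asymptotically linear. We know of no earlier doubly robust inference in
continuous time for general models with slower than parametric rates, nor of
an earlier sharp trade-off between entropy and the number of time points.

Our estimator averages influence functions evaluated at sequentially chosen
nuisance values, as in \citet{luedtke16}. We choose these values by
defensive forecasting \citep{levin76,vovk05,chernov10}. Requiring a
predictor to pass a family of tests is also the idea behind outcome
indistinguishability \citep{dwork21}, which is closely related to the
treatment of covariate shift by \citet{kim22}. We use a self-normalized
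exponential bound of the type given by \citet{bercu08}, and chaining as in
\citet{cbl99}. Our contribution is a decomposition of the drift over time
scales, together with tests that control each scale at its optimal rate.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:dr} states
our conditions. Section~\ref{sec:drift} decomposes the drift,
Section~\ref{sec:est} gives the estimator and the main theorems, and
Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:discuss}
discusses limitations. Proofs are in the Supplementary Material.

\section{Notation}\label{sec:notation}

We observe $n\ge2$ independent copies of $O=(W,A,\Delta,\tilde T)\sim P_0$.
The baseline covariate $W$ takes values in a space with a countably
generated $\sigma$-field, $A$ is a binary treatment, $\tilde T=\min(T,C)$ is
the smaller of the event and censoring times, and $\Delta=\one\{T\le C\}$.
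Until Section~\ref{sec:cont}, $T\ge1$ and $C\ge0$ are discrete and follow-up
covers the periods $1,\dots,K$, with $K\le n$. Both $K$ and $P_0$ may change
with $n$. Put
\[
J_0=1,\qquad I_t=A\one\{\tilde T\ge t\},\qquad
J_t=I_t-A\Delta\one\{\tilde T=t\}.
\]
Then $X=(I_1,J_1,\dots,I_K,J_K)$ is a nonincreasing binary sequence. For a
law $q$ of $X$ define
\[
S_q(t)=\prod_{s=1}^t\frac{E_qJ_s}{E_qI_s},\qquad
G_q(t)=\prod_{s=1}^t\frac{E_qI_s}{E_qJ_{s-1}},
\]
so that
\begin{equation}\label{eq:means}
E_qI_t=G_q(t)S_q(t-1),\qquad E_qJ_t=G_q(t)S_q(t).
\end{equation}
Write $S_0(t,w)$ and $G_0(t,w)$ for the curves of the conditional law of $X$
given $W=w$. The target is
\[
\theta_0(\tau)=E\,S_0(\tau,W),\qquad \tau=1,\dots,K.
\]
Under the identification assumptions of \citet{diaz19}, this is the
counterfactual survival curve under treatment, with
$S_0(t,w)=P_0(T>t\mid A=1,W=w)$ and $G_0(t,w)=P_0(A=1,C\ge t\mid W=w)$. Note
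that our $G_0$ includes the propensity score.

\begin{assumption}[Bounded hazards]\label{A1}
For a known $B>0$, the conditional law of $X$ given $W$ lies almost surely
in the set $\cQ$ of laws $q$ such that
\[
E_qI_1\ge e^{-B},\quad E_qJ_t\ge e^{-B/K}E_qI_t\ \ (1\le t\le K),\quad
E_qI_{t+1}\ge e^{-B/K}E_qJ_t\ \ (1\le t<K).
\]
\end{assumption}

For fixed $K$ this is positivity, together with event hazards bounded away
from one. The constraints are linear in $q$, so $\cQ$ is compact and convex.
All curves of laws in $\cQ$ take values in $[e^{-2B},1]$.

Let $L=\lceil\log_2K\rceil$. For $j=0,\dots,L$ put $h_j=2^{L-j}$ and
\[
\cT_j=\{1,1+h_j,1+2h_j,\dots\}\cap[1,K],\qquad
\cN_j=\cT_j\setminus\cT_{j-1}\quad(j\ge1).
\]
Thus $|\cT_j|\le2^j$, $\cT_0=\{1\}$ and $\cT_L=\{1,\dots,K\}$. We write
$\Pn$ for the empirical mean and $\|x\|_n^2=n^{-1}\sum_ix_i^2$, identifying
a function of $w$ with its values at $W_1,\dots,W_n$. The symbol $\lesssim$
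hides constants that depend only on $B$ and on the numbers $M,p,\kappa$
introduced next.

\section{Fixed grids vs fine grids}\label{sec:dr}

For $q\in\cQ$ let $a_t=1/G_q(t)$ and $b_t=1/S_q(t)$, so that $a_0=b_0=1$.
Let $a^0,b^0$ be the true values given $W$. Define
\begin{gather}
z^S_t=b_tJ_t-b_{t-1}I_t,\qquad z^G_t=a_tI_t-a_{t-1}J_{t-1},\notag\\
\phi_\tau(a,b)=\frac1{b_\tau}\Big(1+\sum_{t=1}^\tau a_tz^S_t\Big)
=a_\tau J_\tau-\frac1{b_\tau}\sum_{t=1}^\tau b_{t-1}z^G_t.\label{eq:phi}
\end{gather}
The two expressions agree by summation by parts. The efficient influence
function of $\theta_0(\tau)$ in the nonparametric model is
$D_\tau=\phi_\tau(a^0,b^0)-\theta_0(\tau)$ \citep{diaz19,westling24}. By
\eqref{eq:means}, $z^S_t$ has mean zero under any law with survival curve
$S_q$, and $z^G_t$ has mean zero under any law with censoring curve $G_q$.
Hence
\begin{equation}\label{eq:dr}
E\{\phi_\tau(a,b^0)\mid W\}=E\{\phi_\tau(a^0,b)\mid W\}=S_0(\tau,W).
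\end{equation}
We call the differences $\phi_\tau(a,b)-\phi_\tau(a,b^0)$ and
$\phi_\tau(a,b)-\phi_\tau(a^0,b)$ drift terms. Their common mean pairs the
error in one curve with the \emph{increments} of the error in the other. On
a fixed grid, errors in curves and in increments are of the same order. On a
fine grid, a small error may oscillate and produce a large drift. Our main
condition therefore records how complexity grows with the number of time
points.

The analyst's models enter through a \emph{dictionary} $f_1,f_2,\dots$ of
functions of $(t,w)$. It may depend on $n$ and, measurably, on
$W_1,\dots,W_n$, but not on the rest of the data. We truncate its entries to
$[e^{-2B},1]$, which can only bring them closer to $S_0$ and $G_0$.

\begin{condition}[One correct model]\label{C1}
There are $p\in(0,2)$, $\kappa\in[0,1]$, $M\ge1$ and $F\in\{S,G\}$ such that
the following holds almost surely. If $\cT$ is a single time point or one of
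the grids $\cT_j$, and $\epsilon\in[1/n,1]$, then some index $m$ satisfies
\[
\max_{t\in\cT}\|f_m(t,\cdot)-F_0(t,\cdot)\|_n\le M\epsilon,\qquad
\log m\le M\{|\cT|^\kappa\epsilon^{-p}+\log n\}.
\]
\end{condition}

The other curve enters our bounds only through
$\eta_n=\eta_n(S)+\eta_n(G)$, where
\[
\eta_n(F)=\max_{t\le K}E\min_{m\ge1}
\Big\{\|f_m(t,\cdot)-F_0(t,\cdot)\|_n^2+\frac{\log(mn)}n\Big\}.
\]
We always have $\eta_n\le4$. For efficiency we will need $\eta_n\to0$, at no
particular rate.

\begin{remark}[Building the dictionary]\label{rem:dict}
Let $\cF$ be the union of a model for $S_0$ and a model for $G_0$. Let
$N(\epsilon,\cT,\nu)$ be its covering number for the norm
$\max_{t\in\cT}\|f(t,\cdot)\|_{L_2(\nu)}$. Suppose that, for all finite
$\cT$,
\begin{equation}\label{eq:entropy}
\sup_\nu\log N(\epsilon,\cT,\nu)\le M|\cT|^\kappa\epsilon^{-p},
\qquad 0<\epsilon\le1,
\end{equation}
where $\nu$ ranges over finitely supported distributions. For each $\cT$ in
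\ref{C1} and each $\epsilon=2^{-s}\in[1/(2n),1]$, list a (measurably chosen)
minimal cover under the empirical distribution of $W$. Interleave these
$O(n\log n)$ lists. Then \ref{C1} holds, with a larger $M$, as soon as
$S_0\in\cF$ or $G_0\in\cF$. The construction does not use $M$, $p$ or
$\kappa$.

Countably many dictionaries can be merged by giving entry $m$ of dictionary
$l$ the index $2^{l-1}(2m-1)$, which changes only $M$. We always merge in
the list of rational-valued simple functions of $w$ over a countable
generating algebra. This list is dense in $L_2(\nu)$ for every probability
measure $\nu$, so $\eta_n\to0$ \emph{for every fixed $P_0$}.
\end{remark}

\begin{remark}[Examples]\label{rem:ex}
If $f(t,\cdot)$ is only required to lie, for each $t$, in a class with
uniform entropy $O(\epsilon^{-p})$, then \eqref{eq:entropy} holds with
$\kappa=1$. The regression rate associated with this entropy is
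$n^{-1/(2+p)}$ \citep{yang99}. For fixed $K$ it is enough to model the
hazards and the propensity score by such classes, since the curves are
products of boundedly many factors. The proportional hazards model
$\exp\{-\Lambda(t/K)e^{g(w)}\}$, with $\Lambda$ in a bounded Lipschitz ball
and $g$ in a bounded class with uniform entropy $O(\epsilon^{-p'})$,
satisfies \eqref{eq:entropy} with $\kappa=0$ and $p=\max(p',1)$.
\end{remark}

\section{Multiscale representation of the drift term}\label{sec:drift}

We now write each drift term as a sum of nuisance errors multiplied by
observable residuals, plus a quadratic term. The errors are
$d^G_t=a_t-a^0_t$, $d^S_t=b_t-b^0_t$ and $e_\tau=1/b_\tau-1/b^0_\tau$. The
residuals are
\[
v^G_{\tau,t}=\one\{t\le\tau\}\frac{z^S_t}{b_\tau},\qquad
v^S_{\tau,t}=-\one\{t<\tau\}\frac{z^G_{t+1}}{b_\tau},\qquad
v^*_\tau=-\sum_{t=1}^\tau b_{t-1}z^G_t.
\]

\begin{theorem}[Representation of the drift term]\label{thm:rep}
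For every $q\in\cQ$ and $\tau\le K$,
\begin{align}
\phi_\tau(a,b)-\phi_\tau(a^0,b)&=\sum_{t=1}^Kd^G_tv^G_{\tau,t},
\label{eq:driftG}\\
\phi_\tau(a,b)-\phi_\tau(a,b^0)&=\sum_{t=1}^Kd^S_tv^S_{\tau,t}
+e_\tau v^*_\tau+e_\tau\sum_{t=1}^{\tau-1}d^S_tz^G_{t+1}.\label{eq:driftS}
\end{align}
Moreover, for $F\in\{S,G\}$,
\begin{equation}\label{eq:scales}
\sum_{t=1}^Kd^F_tv^F_{\tau,t}=d^F_1\sum_{t=1}^Kv^F_{\tau,t}
+\sum_{j=1}^L\sum_{r\in\cN_j}(d^F_r-d^F_{r-h_j})
\sum_{r\le t<r+h_j}v^F_{\tau,t}.
\end{equation}
\end{theorem}

Every residual has mean zero under the working law $q$. Replacing the
unknown true curve by a dictionary entry therefore turns each linear term
into a score for testing $q$. We collect the scores that we need as follows.
A \emph{template} consists of a letter $F\in\{S,G\}$ and finitely many pairs
$(\gamma_r,v_r)$, where $\gamma_r$ is a function of a curve and $v_r(q,X)$
is a residual.
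\begin{itemize}
\item A template of level $0$ has one pair. For some $t,\tau\le K$,
$\gamma(f)$ is $f(t)$ or $1/f(t)$, and $v$ is $\sum_sv^F_{\tau,s}$, or
$v^*_\tau$, or $\sum_{s\le\tau}z^F_s$.
\item A template of level $j\in\{1,\dots,L\}$ has one pair for each
$r\in\cN_j$, with $\gamma_r(f)=1/f(r)-1/f(r-h_j)$. Either
$v_r=\sum_{r\le t<r+h_j}v^F_{\tau,t}$ for all $r$ and one fixed $\tau$, or
$v_r=\sum_{r-h_j<t\le r}z^F_t$ for all $r$.
\end{itemize}
There are $O(K^2)$ templates. The last choice of residual at each level does
not appear in Theorem~\ref{thm:rep}. Its role is to force the working curve
to be accurate at that time scale.

A template and two integers $m,m'\ge0$ define the \emph{score}
\begin{equation}\label{eq:score}
\psi_i(q,X)=\sum_r\{\gamma_r(f_{m,i})-\gamma_r(f_{m',i})\}v_r(q,X),
\qquad i=1,\dots,n,
\end{equation}
where $f_{m,i}=f_m(\cdot,W_i)$ for $m\ge1$, and $f_{0,i}$ stands for the
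working curve $F_q$. Each score is continuous in $q$ and satisfies
$E_q\psi_i(q,X)=0$.

\section{Sequential estimator with doubly robust inference}\label{sec:est}

We assign a working law to each participant in turn, in such a way that no
score accumulates much evidence against these laws.

\begin{enumerate}[label=Step~\arabic*.,align=left,leftmargin=*]
\item \textit{Weight the scores.} Give each pair $(\psi,\lambda)$, with
$\lambda=\pm2^s$ and $s\in\mathbb Z$, a weight $\pi(\psi,\lambda)$
proportional to $2^{-|s|}(1+m)^{-2}(1+m')^{-2}$, the weights summing to one.
Put $\cK_0=1$ and
\[
\ell_i^{\psi,\lambda}(q,x)=\exp\Big[\lambda\psi_i(q,x)
-\frac{\lambda^2}2\big\{\psi_i(q,x)^2+E_q\psi_i(q,X)^2\big\}\Big].
\]
\item \textit{Choose the working laws.} For $i=1,\dots,n$, let
\[
U_i(q,x)=\sum_{\psi,\lambda}\pi(\psi,\lambda)\,\ell_i^{\psi,\lambda}(q,x)
\prod_{l<i}\ell_l^{\psi,\lambda}(q_l,X_l).
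\]
Let $q_i$ be the first element $q$ of a fixed dense sequence in $\cQ$ with
\[
\max_{q'\in\cQ}E_{q'}U_i(q,X)<(1+1/n)\cK_{i-1},
\]
and set $\cK_i=U_i(q_i,X_i)$. Lemma~\ref{lem:balance} shows that $q_i$
exists.
\item \textit{Average.} Let $\hat\phi_{i,\tau}$ be \eqref{eq:phi} evaluated
at $q_i$ and $X_i$. Report
\[
\hat\theta(\tau)=\frac1n\sum_{i=1}^n\hat\phi_{i,\tau},\qquad
\hat\sigma^2(\tau)=\frac1n\sum_{i=1}^n
\{\hat\phi_{i,\tau}-\hat\theta(\tau)\}^2.
\]
\end{enumerate}

The only inputs are the dictionary and $B$. The drift of this estimator is
governed by
\begin{equation}\label{eq:rate}
R_n=n^{-2/(2+p)}\times
\begin{cases}
1,&p+2\kappa<2,\\
\log^2n,&p+2\kappa=2,\\
\min\{K,n^{1/(p+\kappa)}\}^{(p+2\kappa-2)/(2+p)},&p+2\kappa>2.
\end{cases}
\end{equation}
In the last case $R_n=n^{-1/(p+\kappa)}$ once $K\ge n^{1/(p+\kappa)}$. It
follows that $n^{1/2}R_n\to0$ if and only if
\begin{equation}\label{eq:threshold}
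p+\kappa<2\qquad\text{or}\qquad K^{p+2\kappa-2}=o(n^{1-p/2}).
\end{equation}

\begin{theorem}[Uniform expansion of $\hat\theta$]\label{thm:main}
Under \ref{A1} and \ref{C1},
\begin{align}
E\sup_\tau|\hat\theta(\tau)-\theta_0(\tau)-\Pn D_\tau|
&\lesssim R_n+n^{-1/2}\eta_n^{1/6},\label{eq:expansion}\\
E\sup_\tau|\hat\theta(\tau)-\theta_0(\tau)|
&\lesssim n^{-1/2}+R_n.\label{eq:risk}
\end{align}
If \eqref{eq:threshold} holds and $\eta_n\to0$, then the right side of
\eqref{eq:expansion} is $o(n^{-1/2})$, and
$n^{1/2}\{\hat\theta(\tau)-\theta_0(\tau)\}/\hat\sigma(\tau)
\rightsquigarrow N(0,1)$ along any sequence $\tau=\tau_n$ with
$\var(D_\tau)$ bounded away from zero.
\end{theorem}

The rate arises as follows. At the scale with $k$ time intervals, the
working laws recover the increments of the correctly modeled curve up to an
error $\delta_k$ that solves $nk^2\delta_k^2=k^\kappa\delta_k^{-p}$. The
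corresponding term of \eqref{eq:scales} then averages to $O(k\delta_k^2)$.
It is also $O(1/k)$, because the hazards are bounded. Summing over scales
leads to $R_n$. The other curve plays no part in this argument, which is why
\eqref{eq:risk} requires nothing of it beyond \ref{A1}.

\subsection{Removing the time grid}\label{sec:cont}

Let follow-up now be the interval $(0,1]$, with $T>0$, $C\ge0$, and the
convention $C=\infty$ if $C\ge1$. Let $S_0(t,w)=P_0(T>t\mid A=1,W=w)$ and
$G_0(t,w)=P_0(A=1,C\ge t\mid W=w)$.

\begin{assumption}[Bounded hazards on a general time scale]\label{A2}
Given $A=1$ and $W$, the times $T$ and $C$ are independent, and for
$t=1,\dots,n$ each has probability at least $e^{-B/n}$ of exceeding $t/n$
given that it exceeds $(t-1)/n$. Also $P_0(A=1,C>0\mid W)\ge e^{-B}$.
\end{assumption}

This covers continuous times with hazard rates bounded by $B$. After
rescaling time and doubling $B$, it also covers \ref{A1} with $K>n$. The
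efficient influence function is $D_\tau=\phi_\tau-\theta_0(\tau)$, where
\citep[Theorem~2]{westling24}
\begin{equation}\label{eq:phicont}
\phi_\tau=S_0(\tau,W)\bigg[1+A\int_{(0,\tau\wedge\tilde T]}
\frac{\mathrm d\{1/S_0(t,W)\}}{G_0(t,W)}
-\frac{A\Delta\one\{\tilde T\le\tau\}}{G_0(\tilde T,W)S_0(\tilde T,W)}\bigg].
\end{equation}
We apply Steps 1--3, with $K=n$ and with $2B$ in place of $B$, to
\[
I_t=A\one\{\tilde T>(t-1)/n\},\qquad
J_t=I_t-A\Delta\one\{(t-1)/n<\tilde T\le t/n\}.
\]
At time $\tau\in(0,1]$ we report the output for period $\lceil n\tau\rceil$.
In \ref{C1}, $\eta_n$ and $R_n$ we take $K=n$ and identify period $t$ with
time $t/n$.

\begin{theorem}[General time scale]\label{thm:cont}
Under \ref{A2} and \ref{C1}, the bounds \eqref{eq:expansion} and
\eqref{eq:risk} hold with the supremum over $\tau\in(0,1]$.
\end{theorem}

To form a band, draw independent uniform signs $\zeta_1,\dots,\zeta_n$. Let
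$\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
$\sup_\tau|n^{-1/2}\sum_i\zeta_i\{\hat\phi_{i,\tau}-\hat\theta(\tau)\}|$.

\begin{corollary}[Efficient doubly robust bands]\label{cor:bands}
Fix $P_0$ and build the dictionary as in Remark~\ref{rem:dict}, from a class
$\cF$ that satisfies \eqref{eq:entropy} with $p<2$ and contains $S_0$ or
$G_0$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $K$ is fixed and \ref{A1} holds, or
\item time is continuous, \ref{A2} holds for all $n$, and $p+\kappa<2$.
\end{enumerate}
Then $n^{1/2}(\hat\theta-\theta_0)$ converges weakly, in the supremum norm,
to the centered Gaussian process with covariance $E(D_\sigma D_\tau)$. Each
$\hat\theta(\tau)$ is regular and efficient in the nonparametric model. If
the limit process is not identically zero, the band
$\hat\theta\pm n^{-1/2}\hat c_\alpha$ contains the whole curve $\theta_0$
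with probability tending to $1-\alpha$.
\end{corollary}

Case (i) is the setting of \citet{diaz19}. Case (ii) includes the
proportional hazards models of Remark~\ref{rem:ex} for every $p'<2$.

\section{Sharpness of the threshold}\label{sec:lower}

The next result holds in discrete time for any sequence $K\le n$, and in
continuous time with $K=n$ in \eqref{eq:rate} and \eqref{eq:threshold}.
Write $\theta_P$ for the survival probability at the end of follow-up under
$P$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $B>0$, $p\in(0,2)$ and $\kappa\in[0,1]$. There are constants $c,M>0$ and
classes $\cF_n$ satisfying \eqref{eq:entropy} with the following properties.
Let $\mathcal M_n$ be the set of laws that satisfy \ref{A1} (in continuous
time, \ref{A2}) and have both $S_0$ and $G_0$ in $\cF_n$.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\liminf_n\inf_{\tilde\theta}\sup_{P\in\mathcal M_n}
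P\{|\tilde\theta-\theta_P|\ge c(n^{-1/2}+R_n)\}>0$, where $\tilde\theta$
ranges over all estimators.
\item If \eqref{eq:threshold} fails, there are no estimators $\tilde\theta$
and bounded numbers $\sigma_{n,P}$ such that the bounded Lipschitz distance
between the law of $n^{1/2}(\tilde\theta-\theta_P)$ and
$N(0,\sigma_{n,P}^2)$ tends to zero uniformly over $\mathcal M_n$.
\end{enumerate}
\end{theorem}

On $\mathcal M_n$ the dictionary of Remark~\ref{rem:dict} gives
$\eta_n\to0$ uniformly. Thus \eqref{eq:threshold} is necessary and
sufficient for a uniform centered normal limit. Since \eqref{eq:risk} needs
only one correct model, double robustness costs nothing in the worst-case
rate. The proof perturbs both curves in a common hidden direction, as in
\citet{robins09}, and hides that direction among many covariates, as in
sparse regression \citep{cai17,gu26a}. The dependence on $K$ comes from
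choosing a new direction in each block of time and undoing both
perturbations before the block ends.

\section{Discussion}\label{sec:discuss}

Our hypotheses and those of \citet{diaz19} are not logically nested.
Condition \ref{C1} concerns a model that contains one true curve, whereas
his conditions concern the estimators of both. On a fixed grid, entropy of
order $\epsilon^{-p}$ with $p<2$ is the usual way to verify his Donsker and
rate conditions, and we impose it on one side only. We give no analogue of
his cross-fitted theorem, which has no entropy condition. The lower bounds
cited in the introduction show that a uniform result such as \eqref{eq:risk}
needs some structure beyond nuisance rates. We also assume a known bound on
the hazards.

Theorem~\ref{thm:lower} concerns the least favorable classes of a given
entropy, and particular classes may allow more. Step 2 sums over the whole
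dictionary, so our results describe what is statistically attainable and do
not provide a practical algorithm. An efficient implementation and an
extension to time-varying confounders are not addressed here.

\section*{Supplementary Material}

Let $\cH_i=\sigma(W_1,\dots,W_n,X_1,\dots,X_i)$. The law $q_i$ is
$\cH_{i-1}$-measurable. The law of $X_i$ given $\cH_{i-1}$ is its law given
$W_i$, which lies in $\cQ$. A subscript $i$ means evaluation at
$(q_i,W_i,X_i)$. When \ref{C1} supplies an index we take the smallest one,
which is $\cH_0$-measurable.

Put $\omega_t=1/K+I_t-I_{t+1}$, with $I_{K+1}=J_K$. Then
$\sum_t\omega_t\le2$, and $E_q\omega_t\lesssim1/K$ for all $q\in\cQ$. For
$q\in\cQ$ and $t\ge1$ we have $1\le a_t,b_t\le e^{2B}$, and both
$b_t-b_{t-1}$ and $a_{t+1}-a_t$ are nonnegative and $\lesssim1/K$. Therefore
\begin{equation}\label{eq:env}
|z^G_1|\lesssim1,\qquad
|z^S_t|,\ |z^G_{t+1}|,\ |v^F_{\tau,t}|\lesssim\omega_t\quad(t\ge1).
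\end{equation}

At level $j$ we write $k=2^j$. Put $\Omega=1$ at level $0$. At level
$j\ge1$, let $\Omega_r$ be the sum of the $\omega_t$ over
$r-h_j\le t<r+h_j$, $t\le K$. These ranges are disjoint for distinct
$r\in\cN_j$, and $h_j/K\le2/k$. So every template satisfies
\begin{equation}\label{eq:Omega}
|v_r|\lesssim\Omega_r,\qquad\sum_r\Omega_r\le2,\qquad
E_q\Omega_r\lesssim1/k\quad(q\in\cQ).
\end{equation}
For an array $x=(x_{i,r})$ at that level define
\[
[x]^2=\frac1n\sum_{i,r}x_{i,r}^2\Big(\Omega_{i,r}+\frac1k\Big),\qquad
\tn{x}^2=\frac1{nk}\sum_{i,r}Ex_{i,r}^2.
\]
At level $0$, $[x]^2=2\|x\|_n^2$. If each $x_{i,r}$ is
$\cH_{i-1}$-measurable, as it will be below, then
$E[x]^2\lesssim\tn{x}^2$.

Finally, for $k=1,2,4,\dots,2^L$ let
\[
\delta_k=\max\{(nk^{2-\kappa})^{-1/(2+p)},1/n\},\qquad
\rho_k=\min(k\delta_k^2,1/k).
\]
We have
\begin{equation}\label{eq:delta}
\delta_1/k\le\delta_k,\qquad
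k^\kappa\delta_k^{-p}+\log n\lesssim nk^2\delta_k^2,\qquad
\sum_k\rho_k\le\Big(\sum_k\rho_k^{1/2}\Big)^2\lesssim R_n.
\end{equation}
The first two relations follow from the definition and from
$\log n\lesssim n\delta_1^2$. For the third, note that
$k\delta_k^2\le n^{-2/(2+p)}k^{(p+2\kappa-2)/(2+p)}+k/n^2$ and that
$\sum_kk^{1/2}/n\lesssim n^{-1/2}$. The remaining sum is geometrically
decreasing if $p+2\kappa<2$, and has $L+1$ equal terms if $p+2\kappa=2$. If
$p+2\kappa>2$, use this bound for $k\le n^{1/(p+\kappa)}$ and $\rho_k\le1/k$
for larger $k$, and sum the two geometric series.

\subsection*{Theorem~\ref{thm:rep}}
\begin{proof}
The first form in \eqref{eq:phi} gives \eqref{eq:driftG}. The second form,
the identity
\[
\frac{b_t}{b_\tau}-\frac{b^0_t}{b^0_\tau}
=\frac{d^S_t}{b_\tau}+b_te_\tau-d^S_te_\tau,
\]
and $d^S_0=0$ give \eqref{eq:driftS}. Let $t_j$ be the largest point of
$\cT_j$ not exceeding $t$. Then $t_0=1$ and $t_L=t$. Either $t_j=t_{j-1}$,
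or $t_j\in\cN_j$ and $t_{j-1}=t_j-h_j$. Telescoping gives, for any sequence
$d$,
\begin{equation}\label{eq:tele}
d_t=d_1+\sum_{j=1}^L\sum_{r\in\cN_j}(d_r-d_{r-h_j})\one\{r\le t<r+h_j\},
\end{equation}
and \eqref{eq:scales} follows.
\end{proof}

\subsection*{Theorem~\ref{thm:main}}
\begin{proof}
We use Lemmas~\ref{lem:balance}--\ref{lem:max} below. Let $F$ be as in
\ref{C1}, and write $d=d^F$ and $F_{0,i}=F_0(\cdot,W_i)$.

\emph{Linear terms of the drift.} Apart from the last term of
\eqref{eq:driftS}, the sample mean of the drift is by Theorem~\ref{thm:rep}
a sum of quantities
\[
\beta=\frac1n\sum_{i,r}\{\gamma_r(F_{q_i})-\gamma_r(F_{0,i})\}v_{i,r}.
\]
There is one template of each level $j\ge1$ in this sum, and at most two of
level $0$. Fix one of them. Let $\cT=\cT_j$ if $j\ge1$. If $j=0$, let $\cT$
be the time point used by $\gamma$.

Let $\epsilon_s=2^{-s}\delta_k$ for $s=0,\dots,s^*$, where $s^*$ is the last
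$s$ with $\epsilon_s\ge1/n$. Let $m_s$ be the index given by \ref{C1} for
$(\cT,\epsilon_s)$, and put $m_{-1}=0$. By \eqref{eq:delta},
$\log(m_sn)\lesssim2^{sp}nk^2\delta_k^2$. Define
\[
x^s_{i,r}=\gamma_r(f_{m_{s-1},i})-\gamma_r(f_{m_s,i}),\qquad
\bar x_{i,r}=\gamma_r(f_{m_{s^*},i})-\gamma_r(F_{0,i}).
\]
These arrays sum to the coefficient of $v_{i,r}$ in $\beta$. Apply
Lemma~\ref{lem:balance} to $x^s$ with $\lambda_s=k2^{s(1+p/2)}\in[1,2n^3]$.
Bound the contribution of $\bar x$ by the Cauchy--Schwarz inequality and
\eqref{eq:Omega}. Since $p<2$, this gives
\begin{align}
|\beta|&\lesssim\sum_{s=0}^{s^*}\Big\{\lambda_s[x^s]^2
+\frac{2^{sp}nk^2\delta_k^2+\cK_n}{n\lambda_s}\Big\}+[\bar x]\notag\\
&\lesssim\sum_{s=0}^{s^*}\lambda_s[x^s]^2+k\delta_k^2+\frac{\cK_n}n
+[\bar x].\label{eq:chain}
\end{align}
Note also that $\sum_s\lambda_s\epsilon_s^2
=k\delta_k^2\sum_s2^{-s(1-p/2)}\lesssim k\delta_k^2$.

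If $j\ge1$, the right side of \eqref{eq:chain} does not depend on $\tau$.
Condition \ref{C1} gives $\tn{\bar x}\lesssim1/n$ and
$\tn{x^s}\lesssim\epsilon_s$ for $s\ge1$. Together with
Lemma~\ref{lem:rates}(b), it also gives $\tn{x^0}\lesssim\epsilon_0$. Hence
$E\sup_\tau|\beta|\lesssim k\delta_k^2+1/n$. Moreover $|\beta|\lesssim1/k$,
by \eqref{eq:Omega} and $|d_r-d_{r-h_j}|\lesssim1/k$. Thus
$E\sup_\tau|\beta|\lesssim\rho_k+1/n$, and these bounds sum over $j$ to
$O(R_n)$.

If $j=0$, then almost surely and simultaneously for all templates,
\[
[x^0]^2\lesssim\delta_1^2+\max_t\|d_t\|_n^2,\qquad
[x^s]\lesssim\epsilon_s\ \ (s\ge1),\qquad[\bar x]\lesssim1/n.
\]
Lemma~\ref{lem:rates}(c) then gives $E\sup_\tau|\beta|\lesssim R_n$.

\emph{Quadratic term of the drift.} This term arises only if $F=S$. Since
$|e_\tau|\le|d_\tau|$, the bounds \eqref{eq:env} show that its sample mean
is, for all $\tau$, at most a constant times
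\[
\max_t\|d_t\|_n^2+\frac1n\sum_{i,t}d_{i,t}^2\omega_{i,t}
\]
in absolute value. This has expectation $O(R_n)$ by Lemma~\ref{lem:rates}.

Let $\tilde\phi_{i,\tau}$ be $\phi_\tau(a_i,b_i^0)$ if $F=S$ and
$\phi_\tau(a_i^0,b_i)$ if $F=G$, evaluated at $X_i$. We have proved
\begin{equation}\label{eq:driftbound}
E\sup_\tau\Big|\hat\theta(\tau)-\frac1n\sum_i\tilde\phi_{i,\tau}\Big|
\lesssim R_n.
\end{equation}

\emph{Martingale term.} Let $\phi^0_{i,\tau}=\phi_\tau(a^0_i,b^0_i)$. By
\eqref{eq:dr}, the variables $\tilde\phi_{i,\tau}-\phi^0_{i,\tau}$ are
martingale differences for $(\cH_i)$. The curve $G$ of one law in $\cQ$ and
the curve $S$ of another are together the curves of a third law in $\cQ$. So
\eqref{eq:env} and Theorem~\ref{thm:rep} apply to all the pairs $(a,b)$
involved. By \eqref{eq:phi}, each pair satisfies
\begin{equation}\label{eq:incr}
|\phi_\tau(a,b)|\lesssim1,\qquad
|\phi_\tau(a,b)-\phi_{\tau-1}(a,b)|\lesssim\omega_\tau.
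\end{equation}
By \eqref{eq:driftG} and \eqref{eq:driftS}, both
$|\tilde\phi_{i,\tau}-\phi^0_{i,\tau}|$ and
$|\hat\phi_{i,\tau}-\phi^0_{i,\tau}|$ are at most a constant times
$|d^S_{i,\tau}|+\sum_t(|d^S_{i,t}|+|d^G_{i,t}|)\omega_{i,t}$.
Lemma~\ref{lem:rates}(a) therefore gives
\begin{equation}\label{eq:second}
\max_\tau\frac1n\sum_iE\big\{(\tilde\phi_{i,\tau}-\phi^0_{i,\tau})^2
+(\hat\phi_{i,\tau}-\phi^0_{i,\tau})^2\big\}\lesssim\eta_n.
\end{equation}
By \eqref{eq:incr} and \eqref{eq:second}, Lemma~\ref{lem:max} applies and
yields
\[
E\sup_\tau\Big|\frac1n\sum_i(\tilde\phi_{i,\tau}-\phi^0_{i,\tau})\Big|
\lesssim n^{-1/2}\eta_n^{1/6}.
\]
With \eqref{eq:driftbound}, this proves \eqref{eq:expansion}. The same
lemma, applied to the independent variables $D_\tau(O_i)$, gives
$E\sup_\tau|\Pn D_\tau|\lesssim n^{-1/2}$ and hence \eqref{eq:risk}.

If $\eta_n\to0$, then \eqref{eq:second} and boundedness imply
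$\hat\sigma^2(\tau)-\var(D_\tau)\to0$ in probability. The last assertion
follows from Lyapunov's central limit theorem.
\end{proof}

\subsection*{Theorem~\ref{thm:cont}}
\begin{proof}
Condition on $W$ and omit it from the notation. Bars denote the curves and
functions of the binned data. By \ref{A2}, a participant at risk at the
start of a cell passes it with probability at least $e^{-2B/n}$. So the
binned law satisfies \ref{A1} with $2B$.

For cell $t$, say $(l,r]$, put $x_t=1-S_0(r)/S_0(l)\le B/n$. Then
\[
1-\frac{EJ_t}{EI_t}=-\int_{(l,r]}\frac{G_0(u)}{G_0(l+)}
\frac{\mathrm dS_0(u)}{S_0(l)}\in[e^{-B/n}x_t,\,x_t].
\]
The binned hazard is thus $x_t+O(n^{-2})$, and
$\bar S(t)=S_0(t/n)+O(1/n)$. By \eqref{eq:means},
$\bar G(t)=G_0(l+)S_0(l)/\bar S(t-1)$, which is within $O(1/n)$ of $G_0(u)$
for all $u\in(l,r]$. The binned curves therefore satisfy \ref{C1} with a
larger $M$, and their value of $\eta_n$ is at most a constant multiple of
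the original one. Theorem~\ref{thm:main} applies to them.

It remains to compare the influence functions. For $t\le n$,
\eqref{eq:phi} reads
\[
\bar\phi_t=\bar S(t)\Big\{1+\sum_{s\le t}\bar a_sI_s(\bar b_s-\bar b_{s-1})
-\sum_{s\le t}\bar a_s\bar b_s(I_s-J_s)\Big\}.
\]
Replacing $\bar b_s$ by $1/S_0(s/n)$ changes the first sum by $O(1/n)$. This
follows by summation by parts, because $s\mapsto\bar a_sI_s$ has bounded
variation. The resulting sum is within $O(1/n)$ of the integral term in
\eqref{eq:phicont}: on cell $s$ we have $\bar a_s=1/G_0+O(1/n)$, and $1/S_0$
varies by $O(1/n)$ on the cell that contains $\tilde T$. The second sum has
at most one nonzero term, which is within $O(1/n)$ of the last term in
\eqref{eq:phicont}. Thus $|\bar\phi_t-\phi_{t/n}|\lesssim1/n$, and for
$\tau$ in cell $t$,
\[
|\bar\phi_t-\phi_\tau|\lesssim1/n+I_t-J_t.
\]
Each count $\sum_i(I_{i,t}-J_{i,t})$ is binomial with mean at most $B$, so
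its exponential has mean at most $e^{(e-1)B}$. By Jensen's inequality, the
largest of the $n$ counts has mean $O(\log n)$. Hence
\begin{equation}\label{eq:bin}
E\sup_\tau\Pn|\bar\phi_{\lceil n\tau\rceil}-\phi_\tau|
\lesssim\frac{\log n}n\lesssim R_n.
\end{equation}
Since also $|E\bar S(\lceil n\tau\rceil,W)-\theta_0(\tau)|\lesssim1/n$, both
bounds carry over.
\end{proof}

\subsection*{Corollary~\ref{cor:bands}}
\begin{proof}
Condition \ref{C1} holds by Remark~\ref{rem:dict}, and \eqref{eq:threshold}
holds in both cases. In case (i), $\eta_n\to0$ by the same remark. In case
(ii), $S_0(t,\cdot)$ and $G_0(t,\cdot)$ are Lipschitz in $t\in(0,1]$,
uniformly in $w$. Finitely many entries of the dense list therefore
approximate all of them to any given accuracy, and again $\eta_n\to0$. Thus
$\sup_\tau|\hat\theta(\tau)-\theta_0(\tau)-\Pn D_\tau|=o_P(n^{-1/2})$.
Asymptotic linearity with the efficient influence function implies
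regularity and efficiency \citep[Lemma~25.23]{vdv98}.

The process $\tau\mapsto D_\tau$ is a difference of two bounded monotone
processes, so $\{D_\tau\}$ is a Donsker class
\citep[Example~2.11.16]{vw96}. This gives the weak convergence. By the
conditional multiplier central limit theorem \citep[Theorem~2.9.6]{vw96},
$n^{-1/2}\sum_i\zeta_iD_\tau(O_i)$ has the same limit given the data, in
probability.

The process that defines $\hat c_\alpha$ differs from this one by $o_P(1)$,
uniformly in $\tau$. Indeed, Lemma~\ref{lem:max} applies to
$\zeta_i(\hat\phi_{i,\tau}-\phi^0_{i,\tau})$ by \eqref{eq:incr} and
\eqref{eq:second}, the binning error is controlled by \eqref{eq:bin}, and
$(\hat\theta-\theta_0)n^{-1/2}\sum_i\zeta_i$ is uniformly $o_P(1)$. The
supremum norm of a nonzero tight centered Gaussian process has a continuous
distribution function that is strictly increasing on $[0,\infty)$
\citep{gmr07}. So $\hat c_\alpha$ converges in probability to its
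$(1-\alpha)$-quantile, and the coverage statement follows.
\end{proof}

\subsection*{Theorem~\ref{thm:lower}}
\begin{proof}
Notation in this proof is local. Take $A=1$, no censoring at time zero, and
$c_0=(1-e^{-B})/32$. Put in $\cF_n$ the curves that do not depend on $w$ and
fall linearly from $1$ to $1-y$ over follow-up, for $y\in[0,c_0]$. Their
entropy is $O(1+\log(1/\epsilon))$. With $G_0=1$, estimating $\theta_P=1-y$
is the problem of estimating a Bernoulli mean, which gives the $n^{-1/2}$
term in (i).

Let $k=\lfloor\min\{K,n^{1/(p+\kappa)}\}/8\rfloor$. If $p+2\kappa\le2$, or
along any subsequence with $k=0$, we have $R_n=o(n^{-1/2})$ and there is
nothing more to prove. So assume that $p+2\kappa>2$, $k\ge1$ and $n$ is
large. For a constant $c_1\le c_0/4$ chosen below, put
\[
x=c_0/k,\quad s=1-x,\quad u=c_1(nk^{2-\kappa})^{-1/(2+p)},\quad
H=k^{\kappa-1}u^{-p},\quad N=\lceil e^H\rceil.
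\]
Then $u\le x/4$, $ku^2\asymp R_n$ and $nku^2=c_1^{2+p}H$. In particular
$H/\log n\to\infty$.

\emph{Construction.} Let $W=(W^{l,m})_{l\le k,\,m\le N}$ consist of
independent uniform signs. Divide follow-up into $k$ consecutive blocks of
four phases each. A phase lasts $\lfloor K/(4k)\rfloor\ge K/(8k)$ periods,
or has length $1/(4k)$ in continuous time. Only events occur in the first
and third phases of a block, and only censoring in the second and fourth. A
participant who leaves during a phase does so at a uniformly distributed
time within it. Nobody leaves after the last phase.

For $\mathbf m=(m_1,\dots,m_k)\in\{1,\dots,N\}^k$, let $P_{\mathbf m}$ be
the law under which the phases of block $l$ are passed with conditional
probabilities
\[
s(1+uz),\quad s(1+uz),\quad\frac s{1+uz},\quad\frac s{1+uz},
\qquad z=W^{l,m_l}.
\]
Let $P_*$ be the law under which they are, for every $W$,
\[
s,\quad s(1+u^2),\quad\frac s{1+u^2},\quad s.
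\]
All exit probabilities lie in $[x/2,2x]$. The hazards per period are thus at
most $32c_0/K\le1-e^{-B/K}$. In continuous time the hazard rates are at most
$16c_0\le B$. The target equals $\theta_1=s^{2k}$ under every
$P_{\mathbf m}$, and $\theta_*=s^{2k}(1+u^2)^{-k}$ under $P_*$. Hence
\begin{equation}\label{eq:gap}
\theta_1-\theta_*\ge ku^2/4\gtrsim R_n.
\end{equation}

\emph{Entropy.} Add the curves $S$ and $G$ of all these laws to $\cF_n$.
Under $P_{\mathbf m}$, a completed block multiplies each curve by $s^2$,
whatever the value of $z$. The value of either curve at a given time is
therefore $\alpha+\alpha'w^{l,m_l}$, where the block $l$ and the numbers
$\alpha$ and $|\alpha'|\le u$ do not depend on $\mathbf m$. If
$\epsilon\ge u$, four functions cover all the added curves in the supremum
norm. If $\epsilon<u$, we use that these curves have at most
$2N^{\min(|\cT|,k)}+2$ distinct restrictions to $\cT$, and that
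\[
\min(|\cT|,k)H\le|\cT|^\kappa u^{-p}\le|\cT|^\kappa\epsilon^{-p}.
\]
So \eqref{eq:entropy} holds.

\emph{Indistinguishability.} Let $Y_l\in\{1,\dots,5\}$ record the phase of
block $l$ in which the participant leaves, with $5$ meaning that the block
is passed. Draw $Y_1,\dots,Y_k$ independently given $W$, including those for
blocks that are not reached. The observation $O$ is obtained from $(W,Y)$ by
a randomization common to all our laws, so it suffices to compare the laws
of $(W,Y)$.

Let $\mu_z$ be the law of $Y_l$ given the sign $z$, and let $\mu_*$ be its
law under $P_*$. Under $\mu_z$ the cumulative probabilities of passing the
four phases are
\[
s(1+uz),\quad s^2(1+uz)^2,\quad s^3(1+uz),\quad s^4.
\]
Their averages over $z=\pm1$ are $s$, $s^2(1+u^2)$, $s^3$, $s^4$, which are
the values under $\mu_*$. Thus $\mu_z/\mu_*=1+z\chi$ for a function $\chi$.
Since $|\mu_z(y)-\mu_*(y)|\le2u$ and $\mu_*(y)\ge x/4$ for all $y$, we get
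$V:=\sum_y\mu_*(y)\chi(y)^2\le80ku^2/c_0$.

The likelihood ratio of one observation is
$\Lambda_{\mathbf m}=\prod_l\{1+W^{l,m_l}\chi(Y_l)\}$, so
\[
E_*(\Lambda_{\mathbf m}\Lambda_{\mathbf m'})
=\prod_l(1+V\one\{m_l=m_l'\}).
\]
The chi-squared divergence of the uniform mixture of the
$P_{\mathbf m}^{\otimes n}$ from $P_*^{\otimes n}$ is therefore at most
\[
\Big\{1+\frac{(1+V)^n-1}N\Big\}^k-1\le\exp(ke^{nV-H})-1.
\]
Choose $c_1$ so that $80c_1^{2+p}/c_0\le1/2$. Then $nV\le H/2$ and the bound
tends to zero. So does the total variation distance. With \eqref{eq:gap},
this proves (i).

For (ii), pass to a subsequence on which $g_n=n^{1/2}(\theta_1-\theta_*)$ is
bounded away from zero, and put $t_n=1/\max(1,g_n)$. Suppose that the normal
approximation holds uniformly. Then the mean of
$\sin\{t_nn^{1/2}(\tilde\theta-\theta_1)\}$ tends to zero under the mixture.
Under $P_*$ it equals
$-\sin(t_ng_n)\exp(-t_n^2\sigma_{n,P_*}^2/2)+o(1)$, which is bounded away
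from zero. This contradicts the convergence in total variation.
\end{proof}

\subsection*{Other results}

\begin{lemma}\label{lem:balance}
Under \ref{A1}, the laws $q_i$ of Step 2 exist and $E\cK_n\le e$.
Simultaneously for all scores \eqref{eq:score} and all $\lambda>0$, with
$x_{i,r}=\gamma_r(f_{m,i})-\gamma_r(f_{m',i})$ evaluated at $q_i$,
\[
\Big|\frac1n\sum_i\psi_i(q_i,X_i)\Big|\lesssim\lambda[x]^2
+\frac{\log\{n(1+m)(1+m')\}+|\log\lambda|+\cK_n}{n\lambda}.
\]
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows
from $y-y^2/2\le\log(1+y)$, and for $y<0$ from $e^y\le1+y+y^2/2$. Since
$E_q\psi_i(q,X)=0$, it gives $E_q\ell_i^{\psi,\lambda}(q,X)\le1$. Also
$0<\ell_i^{\psi,\lambda}\le e^{1/2}$. So the series $U_i$ converges
uniformly, and is positive and continuous in $q$.

The inequality of \citet{fan72} states the following. If $\cQ$ is compact
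and convex, and $\Phi(q,q')$ is continuous in $q$, concave in $q'$ and
satisfies $\Phi(q,q)\le0$, then $\sup_{q'}\Phi(q,q')\le0$ for some
$q\in\cQ$. Apply it to $\Phi(q,q')=E_{q'}U_i(q,X)-\cK_{i-1}$. By continuity,
the strict inequality in Step 2 holds on a nonempty relatively open set, so
$q_i$ exists. The law of $X_i$ given $\cH_{i-1}$ lies in $\cQ$, so
$E(\cK_i\mid\cH_{i-1})\le(1+1/n)\cK_{i-1}$. Hence $E\cK_n\le e$.

Each term of the series $\cK_n$ is at most $\cK_n$. Taking logarithms gives,
for $\lambda=\pm2^s$,
\[
\lambda\sum_i\psi_i\le\frac{\lambda^2}2\sum_i(\psi_i^2+E_{q_i}\psi_i^2)
+\log\frac1{\pi(\psi,\lambda)}+\log\cK_n.
\]
By \eqref{eq:Omega} and the Cauchy--Schwarz inequality,
$\psi_i^2\lesssim\sum_rx_{i,r}^2\Omega_{i,r}$ and
$E_{q_i}\psi_i^2\lesssim\sum_rx_{i,r}^2/k$. There are $O(n^2)$ templates,
and $\log\cK_n\le\cK_n$. The claim follows for powers of two, and for other
$\lambda$ by rounding.
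\end{proof}

\begin{lemma}\label{lem:rates}
Assume \ref{A1}, let $F\in\{S,G\}$, and write $d_t=(d^F_{i,t})_{i\le n}$.
\begin{enumerate}[label=(\alph*)]
\item $\max_tE\|d_t\|_n^2\lesssim\eta_n(F)$.
\end{enumerate}
If \ref{C1} holds for $F$, then $\eta_n(F)\lesssim\delta_1^2$, and
\begin{enumerate}[label=(\alph*),start=2]
\item $k^{-1}\sum_{r\in\cN_j}E\|d_r-d_{r-h_j}\|_n^2\lesssim\delta_k^2$ for
$1\le j\le L$ and $k=2^j$;
\item $E\max_t\|d_t\|_n^2\lesssim R_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(y_t,y'_t)$ be the conditional mean given $W$ of $(I_t,J_t)$ if $F=S$,
and of $(J_{t-1},I_t)$ if $F=G$. The residual $z^F_t$ has mean zero at the
true curve. So, omitting $i$, its mean given $\cH_{i-1}$ is
$y'_td_t-y_td_{t-1}$. Summing over $l<t\le r$ gives
\begin{equation}\label{eq:volterra}
E\Big(\sum_{l<t\le r}z^F_t\,\Big|\,\cH_{i-1}\Big)
=y'_r(d_r-d_l)-(y_{l+1}-y'_r)d_l+\sum_{l<t<r}(y'_t-y_{t+1})d_t.
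\end{equation}
By \ref{A1}, $y'_r\ge e^{-3B}$, and $0\le y'_t-y_{t+1}\le B/K$ for $t\ge1$.
For $l\ge1$ we have $0\le y_{l+1}-y'_r\le2B(r-l)/K$, and for $l=0$ we have
$d_l=0$.

Consider either the level $0$ template with $\gamma(f)=1/f(r)$ and
$v=\sum_{t\le r}z^F_t$, or the level $j$ template with
$v_r=\sum_{r-h_j<t\le r}z^F_t$. For an $\cH_0$-measurable $m\ge1$, put
$x_{i,r}=\gamma_r(F_{q_i})-\gamma_r(f_{m,i})$. By \eqref{eq:volterra},
\[
E(v_{i,r}\mid\cH_{i-1})=y'_{i,r}x_{i,r}+g_{i,r},
\]
where $g_{i,r}$ is
$y'_{i,r}\{\gamma_r(f_{m,i})-\gamma_r(F_0(\cdot,W_i))\}$ plus the last two
terms of \eqref{eq:volterra}. The score $\psi_i=\sum_rx_{i,r}v_{i,r}$
therefore satisfies
\[
E\,\frac1n\sum_i\psi_i\ge k\big(e^{-3B}\tn{x}^2-\tn{x}\,\tn{g}\big).
\]
Bound the left side by Lemma~\ref{lem:balance} with $\lambda=ck$, where the
constant $c$ is so small that the first term of that bound has mean at most
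$ke^{-3B}\tn{x}^2/2$. Rearranging gives
\begin{equation}\label{eq:local}
\tn{x}^2\lesssim\tn{g}^2+\frac{E\log(mn)}{nk^2}.
\end{equation}

(a) Use \eqref{eq:local} at level $0$, with $m$ the smallest minimizer in
the definition of $\eta_n(F)$ at time $r$. Write
$\varepsilon_t=(E\|d_t\|_n^2)^{1/2}$. The triangle inequality gives
\[
\varepsilon_r\le c'\eta_n(F)^{1/2}+\frac{c'}K\sum_{t<r}\varepsilon_t
\]
for a constant $c'$. By induction,
$\varepsilon_r\le c'\eta_n(F)^{1/2}(1+c'/K)^{r}\le c'e^{c'}\eta_n(F)^{1/2}$.
Under \ref{C1}, the choice $\epsilon=\delta_1$ and \eqref{eq:delta} give
$\eta_n(F)\lesssim\delta_1^2$.

(b) Use \eqref{eq:local} at level $j$, with $m$ given by \ref{C1} for
$(\cT_j,\delta_k)$. Here $l=r-h_j\ge1$, so the coefficients in the last two
terms of \eqref{eq:volterra} have deterministic bounds that sum to $O(1/k)$.
By (a) and \eqref{eq:delta},
$\tn{g}\lesssim\delta_k+\delta_1/k\lesssim\delta_k$ and
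$\log(mn)\lesssim nk^2\delta_k^2$. Thus $\tn{x}\lesssim\delta_k$. By
\ref{C1}, the vectors $x_r$ and $d_r-d_{r-h_j}$ differ by $O(\delta_k)$ in
$\|\cdot\|_n$, which proves (b).

(c) By \eqref{eq:tele},
$\max_t\|d_t\|_n\le\|d_1\|_n+\sum_j\max_{r\in\cN_j}\|d_r-d_{r-h_j}\|_n$. The
square of the $j$th maximum has mean $O(k\delta_k^2)$ by (b), and is always
$O(k^{-2})$. Its mean is therefore $O(\rho_k)$. Minkowski's inequality and
\eqref{eq:delta} complete the proof.
\end{proof}

\begin{lemma}\label{lem:max}
Let $K\le n$ and $0<\eta\le4$. For each $\tau\le K$, let
$\xi_1(\tau),\dots,\xi_n(\tau)$ be martingale differences for one filtration
$(\mathcal G_i)$. Suppose that, for all $\sigma,\tau$,
\[
|\xi_i(\tau)|\lesssim1,\qquad
E[\{\xi_i(\tau)-\xi_i(\sigma)\}^2\mid\mathcal G_{i-1}]
\lesssim\frac{|\tau-\sigma|}K,\qquad
\frac1n\sum_iE\xi_i(\tau)^2\lesssim\eta.
\]
Then $Z(\tau)=n^{-1/2}\sum_i\xi_i(\tau)$ satisfies
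$E\max_\tau|Z(\tau)|\lesssim\eta^{1/6}$.
\end{lemma}

\begin{proof}
Rosenthal's inequality \citep[Theorem~2.12]{hall80} states that martingale
differences $Y_i$ satisfy
\[
E\Big(\sum_iY_i\Big)^4\lesssim
E\Big\{\sum_iE(Y_i^2\mid\mathcal G_{i-1})\Big\}^2+\sum_iEY_i^4.
\]
For $\sigma\ne\tau$ put $y=|\tau-\sigma|/K\ge1/n$. Then
$E\{Z(\tau)-Z(\sigma)\}^4\lesssim y^2+y/n\lesssim y^2$. Hence
\[
E\max_{r\in\cN_l}|Z(r)-Z(r-h_l)|\lesssim(2^l2^{-2l})^{1/4}=2^{-l/4}.
\]
For any $j\ge0$, telescoping from the grid $\cT_{\min(j,L)}$ gives
$E\max_\tau|Z(\tau)|\lesssim(2^j\eta)^{1/2}+2^{-j/4}$. Take $2^j$ of order
$\eta^{-2/3}$.
\end{proof}

\end{document}
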